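# An Elementary Analysis of Adaptive Sampling for Local Triadic Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The local clustering and local closure coefficients record how often the paths of length two around a node close into triangles. The TRIAD algorithm of Sarpe and Gionis samples edges to estimate the average of either coefficient in every bucket of a node partition. Their main theorem says that, with probability at least $1-\eta$, every reported error bound is valid and meets the accuracy requested for its bucket.

We give a short proof of this theorem for the unmodified algorithm and all values of its parameters. The proof needs no pseudo-dimension, no uniform-convergence theorem and no empirical Bernstein theorem. Its only external tools are Hoeffding's lemma and Bernstein's inequality. The key step is a tail bound proportional to the variance, which reduces the simultaneous guarantee to a union bound.

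## 1 Introduction

Triangles are a basic measure of how tightly knit a network is. Two standard ways to normalize the number of triangles at a node give the *local clustering coefficient* [17] and the *local closure coefficient* [19]. Sarpe and Gionis [15] call these *local triadic coefficients*, and study their averages over the buckets of a given partition of the nodes.

Their algorithm, TRIAD, draws random edges in batches. It stops once its data-dependent error bounds are small enough, or once the sample size reaches a cap. The cap does not contain the logarithm of the number $k$ of buckets, as a direct union bound would. It contains the logarithm of a bound $\widehat\chi$ on the number of buckets that one edge can affect.

The correctness of TRIAD [15, Theorem 3.12] is derived from two substantial results, which are quoted there without proof. The cap is justified by a shattering argument together with the uniform-convergence theorem for classes of bounded pseudo-dimension (see [9]). The data-dependent bounds come from the empirical Bernstein inequality [11], which rests on concentration for self-bounding functions. We know of no other proof of the theorem.

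Neither result is needed. Since one edge affects at most $\widehat\chi$ buckets, the variances of the normalized estimators sum to less than $\widehat\chi$. If the failure probability of each bucket is proportional to its variance, a union bound therefore costs a factor $\widehat\chi$ and not $k$. This note makes three contributions.

- We prove that an average of $s\ge2$ i.i.d. variables in $[0,1]$ with variance $\sigma^2$ deviates from its mean by $t$ or more with probability at most $\sigma^2 4^{1-st^2}$, provided $st^2\ge1$. The proof is one application of Markov's inequality, and it replaces all the learning theory.
- We bound the empirical variance from below by a direct Chernoff argument, which replaces the theory of self-bounding functions.
- We deduce the guarantee of TRIAD with exactly the constants printed in [15]. The proof also shows that a smaller cap suffices.

## 2 Preliminaries

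We mostly keep the notation of [15]. Logarithms are natural unless a base is shown. The graph $G=(V,E)$ is simple and undirected, and has $m\ge1$ edges. A node $v$ has neighborhood $\mathcal N_v$ and degree $d_v$. For an edge $e=\{u,v\}$, put $\mathcal N_e=\mathcal N_u\cap\mathcal N_v$. The sets of triangles containing $v$ and $e$ are $\Delta_v$ and $\Delta_e$, so $|\Delta_e|=|\mathcal N_e|$.

**Definition 2.1.** Let $W_v=\binom{d_v}{2}$ for the clustering coefficient, and $W_v=\frac12\sum_{u\in\mathcal N_v}(d_u-1)$ for the closure coefficient. Put $w_v=1/W_v$, with $w_v=0$ if $W_v=0$. The *local triadic coefficient* of $v$ is $\psi_v=w_v|\Delta_v|$. For a partition of $V$ into nonempty buckets $V_1,\dots,V_k$, put
$$\Psi_j=\frac1{|V_j|}\sum_{v\in V_j}\psi_v .$$

**Problem 1** (after [15]). Given $G$, a partition, a choice of coefficient, and $\varepsilon_1,\dots,\varepsilon_k,\eta\in(0,1)$, output pairs $(f_j,\widehat\varepsilon_j)$ such that, with probability at least $1-\eta$, we have $|f_j-\Psi_j|\le\widehat\varepsilon_j\le\varepsilon_j$ for all $j\in[k]$.

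Throughout, $X_1,\dots,X_s$ are $s\ge2$ i.i.d. random variables in $[0,1]$, with mean $\mu$ and variance $\sigma^2$. Since $X_1^2\le X_1$, we have $\sigma^2\le\mu-\mu^2\le1/4$. We write
$$\bar X_i=\frac1i\sum_{h\le i}X_h,\qquad \widehat v=\frac1s\sum_{i\le s}(X_i-\bar X_s)^2 .$$

We use two textbook facts. *Hoeffding's lemma* ([7]; [4, Lemma 2.2]) states that for every real $\lambda$,
$$\mathbb E\,\mathrm e^{\lambda(X_1-\mu)}\le \mathrm e^{\lambda^2/8}. \tag{1}$$
*Bernstein's inequality* [4, Theorem 2.10], applied to both tails, states that for every $L>0$,
$$\mathbb P\left[|\bar X_s-\mu|>\sigma\sqrt{\frac{2L}{s}}+\frac{L}{3s}\right]\le2\mathrm e^{-L}. \tag{2}$$

## 3 Methods

Sections 3.1 and 3.2 recall the estimators and the algorithm, both due to Sarpe and Gionis. Section 3.3 contains the new analysis, and Section 3.4 records a consequence. Every lemma is proved in full in Appendix A, as are the proposition and the theorem.

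### 3.1 Estimates for local counts

Fix $q\in[0,1/2]$. An edge shares each of its triangles among the three nodes, giving $q$ to each endpoint and $1-2q$ to the opposite node. This defines
$$a_q(v,e)=q|\Delta_e|\,\mathbf 1[v\in e]+(1-2q)\,\mathbf 1[v\in\mathcal N_e],\qquad f_j(e)=\frac m{|V_j|}\sum_{v\in V_j}w_v\,a_q(v,e).$$

Let $z(e)$ be an endpoint of $e$ of minimum degree. The routine `UpperBounds` of [15] computes
$$R_j=\max_{e\in E}\ \frac m{|V_j|}\sum_{v\in V_j}w_v\Big(q\,d_{z(e)}\mathbf 1[v\in e]+(1-2q)\,\mathbf 1[v\in\mathcal N_{z(e)}]\Big).$$
It also computes $\widehat\chi\ge1$, the maximum over $e\in E$ of the number of buckets that meet $\mathcal N_{z(e)}\cup\{z(e)\}$. The graph enters our analysis only through the following observations from [15].

**Lemma 3.1.** *For a uniformly random edge $e$, we have $\mathbb E f_j(e)=\Psi_j$. For every edge $e$, we have $0\le f_j(e)\le R_j$, and at most $\widehat\chi$ of the values $f_1(e),\dots,f_k(e)$ are nonzero.*

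### 3.2 The TRIAD algorithm

The algorithm first chooses $q$ from a separate pilot sample. Our analysis holds for every outcome of this step, so we treat $q$ as fixed. It then sets $\varepsilon=\min_j\varepsilon_j$, $R=\max_jR_j$, and
$$\zeta=\lfloor\log_2\widehat\chi\rfloor+1,\qquad s_{\max}=\frac{R^2}{\varepsilon^2}\Big(\zeta+\log\frac1\eta\Big),\qquad \eta_i=\frac{\eta}{2^{i+1}},\qquad L_i=\log\frac{4k}{\eta_i}.$$
If $R=0$, all estimates and all $\Psi_j$ are zero, so we assume $R>0$. The first batch has size $s_0=\lceil3RL_0/\varepsilon+1\rceil\ge2$. The later sizes $s_1,s_2,\dots$ may be any positive integers fixed before the loop starts; the implementation in [15] lets them grow geometrically.

> **Algorithm 1: the main loop of TRIAD [15].** For $i=0,1,2,\dots$:
>
> 1. Add $s_i$ independent uniform edges to the bag $\mathcal S$, which is initially empty. Let $s=|\mathcal S|$.
> 2. For each $j\in[k]$, compute
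> $$f_j=\frac1s\sum_{e\in\mathcal S}f_j(e),\qquad \widehat v_j=\frac1s\sum_{e\in\mathcal S}(f_j(e)-f_j)^2,\qquad \widehat\varepsilon_j=\sqrt{\frac{2\widehat v_jL_i}{s}}+\frac{7R_jL_i}{3(s-1)} .$$
> 3. *Exit at the cap.* If $s\ge s_{\max}$, set $\widehat\varepsilon_j=\varepsilon_j$ for all $j$ and return the pairs $(f_j,\widehat\varepsilon_j)$.
> 4. *Adaptive exit.* If $\widehat\varepsilon_j\le\varepsilon_j$ for all $j$, return the pairs $(f_j,\widehat\varepsilon_j)$.

The proof does not depend on the order in which the two exits are tested.

### 3.3 Analysis

#### 3.3.1 Bounding the sample size

Chebyshev's bound is proportional to the variance but decays slowly. Hoeffding's bound decays exponentially but ignores the variance. The next bound equals Chebyshev's when $st^2=1$ and decays exponentially from there.

**Lemma 3.2.** *If $t>0$ and $st^2\ge1$, then*
$$\mathbb P\big[|\bar X_s-\mu|\ge t\big]\le\sigma^2\,4^{\,1-st^2}.$$

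The idea is to apply Markov's inequality to $S\sinh(\lambda S)$, where $S$ is the centered sum. The factor $S$ singles out one summand, which contributes $\sigma^2$. Hoeffding's lemma handles the other summands. Summing over the buckets gives the following.

**Proposition 3.3.** *For a sample of fixed size $s\ge\max\{2,s_{\max}\}$,*
$$\mathbb P\big[\,|f_j-\Psi_j|\ge\varepsilon\text{ for some }j\in[k]\,\big]\le\Big(1-\frac3{4k}\Big)\eta .$$

#### 3.3.2 Adaptive error bounds

To turn (2) into a data-dependent bound, it suffices to show that the sample rarely underestimates $\sigma$ by much.

**Lemma 3.4.** *If $L\ge2$, then*
$$\mathbb P\Big[\sigma>\sqrt{\widehat v}+\sqrt{2L/s}\,\Big]\le\mathrm e^{-L}.$$

The main theorem now follows from two cases. If Bernstein's inequality certifies every bucket at the cap, then it covers both exits. If it fails to certify some bucket, then that bucket is very likely to block the adaptive exit, and Proposition 3.3 applies.

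**Theorem 3.5** (Sarpe and Gionis [15, Theorem 3.12]). *For every input of Problem 1, with probability at least $1-\eta$ the output of TRIAD satisfies*
$$|f_j-\Psi_j|\le\widehat\varepsilon_j\le\varepsilon_j\qquad\text{for all }j\in[k].$$

### 3.4 A practical optimization

The proofs use the value of the cap only through the inequality $\widehat\chi\,4^{1-s\varepsilon^2/R^2}\le\eta$. Theorem 3.5 therefore remains true with the smaller cap
$$\frac{R^2}{\varepsilon^2}\Big(1+\log_4\frac{\widehat\chi}{\eta}\Big).$$

In either cap, $\widehat\chi$ may be replaced by any positive integer that bounds, for every edge $e$, the number of nonzero values $f_j(e)$. For $q=1/2$ one can take $2$. For $q=0$ one can count only the buckets that meet $\mathcal N_{z(e)}$. This covers the refined caps given by [15, Corollary 3.10].

The experiments in [15] use a variant with predictable plug-in confidence intervals. That variant is introduced after their Theorem 3.12, and we do not analyze it.

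## 4 Related Work

**Clustering and closure coefficient algorithms.** Average clustering coefficients can be estimated by wedge sampling [16]. De Lima et al. [6] analyze edge sampling through the VC-dimension, and TRIAD generalizes their estimator. Boldrin and Seshadhri [2] treat degree buckets in graph streams, with different algorithms and guarantees.

**The original analysis.** Table 1 compares the two proofs.

| Step | Sarpe and Gionis [15] | This note |
|---|---|---|
| Using $\widehat\chi$ | shattering argument, with two lemmas of [14] | sum of the variances |
| Exit at the cap | uniform convergence under bounded pseudo-dimension | Lemma 3.2 and a union bound |
| Adaptive exit | empirical Bernstein inequality, based on (2) and self-bounding functions | (2) and Lemma 3.4 |

*Table 1: Ingredients of the two proofs.*

The direct argument also settles three points about constants in [15].

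1. Their Theorem 3.6 has leading constant $1$, whereas the general bound of Li, Long and Srinivasan [9] has an unspecified absolute constant.
2. Their Theorem 3.11 normalizes the empirical variance by $s$, whereas [11] normalizes it by $s-1$.
3. Their proof charges $\eta/2$ to each exit. With the printed parameters, the quoted theorems give only $\eta$ for each, because $s_{\max}$ contains $\log(1/\eta)$ and $\sum_{i\ge0}\eta_i=\eta$.

Each point could be handled by enlarging constants in the algorithm. Our proof shows that no change is necessary.

**Non-uniform union bounds.** Borassi and Natale [3] use a weighted union bound to estimate betweenness centrality. The closest precedent for Proposition 3.3 is due to Pellegrina and Vandin [13, Section 4.3]. They replace a VC-dimension bound by one governed by the sum of the means, combining concentration inequalities with an optimization argument. We take from them the idea of using this sum.

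Tail bounds that improve for small means go back to Hoeffding [7] and to Kearns and Saul [8]. Cohen and Kontorovich [5] develop dimension-free bounds for the largest deviation over coordinates. The advantage of Lemma 3.2 is that it is linear in $\sigma^2$, so it can be summed with no optimization. We are not aware of an earlier statement of it.

**Empirical variance bounds.** Combining Bernstein's inequality with a bound on the sample variance is the method of Audibert et al. [1] and of Maurer and Pontil [11]. Lemma 3.4 is a version of one half of [11, Theorem 10], and we obtain the constant $7/3$ as they do. Our proof of the lemma uses Welford's identity [18] and a square-root form of the Chernoff bound in the style of Okamoto [12]. It also uses the fact that a squared deviation from the running mean has conditional expectation at least $\sigma^2$, as do Martinez-Taboada and Ramdas [10].

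## 5 Conclusion

The guarantee of TRIAD follows from scalar tail bounds and union bounds. The argument applies to any finite family of bounded, nonnegative, unbiased estimators of which few are nonzero on each sample. A natural next step is to replace $\widehat\chi$ in the cap by an estimate of the sum of the normalized variances, which can be much smaller.

## A Missing Proofs

**Proof of Lemma 3.1.** A triangle containing $v$ has two edges incident to $v$ and one edge opposite to $v$. Hence
$$\sum_{e\in E}a_q(v,e)=2q|\Delta_v|+(1-2q)|\Delta_v|=|\Delta_v|,$$
which gives $\frac1m\sum_ef_j(e)=\Psi_j$.

Let $z=z(e)$. The range bound follows term by term from $\mathcal N_e\subseteq\mathcal N_z$ and $|\Delta_e|\le d_z$. Finally, $a_q(v,e)\ne0$ forces $v\in e\cup\mathcal N_e\subseteq\mathcal N_z\cup\{z\}$, and this set meets at most $\widehat\chi$ buckets. ∎

**Proof of Lemma 3.2.** Put $Y=X_1-\mu$ and $S=\sum_i(X_i-\mu)$, and let $\lambda>0$. Expanding the factor $S$ and using independence gives, for either choice of sign,
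$$\mathbb E\big[\pm S\,\mathrm e^{\pm\lambda S}\big]=s\;\mathbb E\big[\pm Y\mathrm e^{\pm\lambda Y}\big]\,\big(\mathbb E\,\mathrm e^{\pm\lambda Y}\big)^{s-1}.$$
The first expectation on the right equals $\mathbb E[\pm Y(\mathrm e^{\pm\lambda Y}-1)]\ge0$, so we may bound the last factor by (1). Averaging over the two signs yields
$$\mathbb E[S\sinh\lambda S]\le s\,\mathbb E[Y\sinh\lambda Y]\,\mathrm e^{(s-1)\lambda^2/8}\le s\lambda\sigma^2\,\mathrm e^{\lambda^2/6+(s-1)\lambda^2/8}.$$
The second step uses $|Y|\le1$ and $(\sinh u)/u\le\mathrm e^{u^2/6}$, which holds term by term in the power series.

Take $\lambda=2t$ and write $x=st^2\ge1$. The last exponent equals $(3s+1)t^2/6$, which is at most $7x/12$ because $s\ge2$. The function $y\sinh\lambda y$ is nonnegative, even, and increasing in $|y|$. Markov's inequality therefore gives
$$\mathbb P[|S|\ge st]\le\sigma^2\,\frac{2\mathrm e^{7x/12}}{\sinh2x}\le\sigma^2\,\frac{2\mathrm e^{7/12}}{\sinh2}\,\mathrm e^{-17(x-1)/12}\le\sigma^2\,4^{1-x}.$$
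Here we used $\sinh2x\ge\mathrm e^{2(x-1)}\sinh2$, and then $2\mathrm e^{7/12}<3.6<\sinh2$ and $17/12>\log4$. ∎

**Proof of Proposition 3.3.** Let $\mu_j$ and $\sigma_j^2$ be the mean and variance of $f_j(e)/R\in[0,1]$. By Lemma 3.1, $\sum_j\mu_j\le\widehat\chi$. From $(\mu_j-\frac1{2k})^2\ge0$ and $\widehat\chi\ge1$ we obtain
$$\sum_j\sigma_j^2\le\sum_j(\mu_j-\mu_j^2)\le\Big(1-\frac1k\Big)\sum_j\mu_j+\frac1{4k}\le\Big(1-\frac3{4k}\Big)\widehat\chi .$$

Put $t=\varepsilon/R$, so that $st^2\ge\zeta+\log(1/\eta)\ge1$. Since $\widehat\chi\le2^\zeta-1\le4^{\zeta-1}$, we have $\widehat\chi\,4^{1-st^2}\le\eta$. The claim follows by summing the bound of Lemma 3.2 over $j$. ∎

**Proof of Lemma 3.4.** Let $Q_i=\sum_{h\le i}(X_h-\bar X_i)^2$, so that $Q_1=0$ and $Q_s=s\widehat v$. Put
$$a=\sigma\sqrt s-\sqrt{2L},\qquad b=\sigma(\sqrt s-1).$$
The event to be bounded is $\sqrt{Q_s}<a$, so we may assume $a>0$. Since $\sigma\le1/2$ and $L\ge2$, we have $b-a=\sqrt{2L}-\sigma\ge\sqrt L$.

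Expanding $\sum_{h\le i}(X_h-\bar X_{i-1})^2$ around $\bar X_i$ gives Welford's identity
$$Q_i-Q_{i-1}=(1-1/i)(X_i-\bar X_{i-1})^2\qquad(i\ge2).$$
This increment lies in $[0,1]$. Given $X_1,\dots,X_{i-1}$, its expectation is at least $(1-1/i)\sigma^2$. These lower bounds sum to at least $(s-1-\log s)\sigma^2\ge b^2$, because $\log s\le2(\sqrt s-1)$.

For $\lambda>0$ and $y\in[0,1]$, we have $\mathrm e^{-\lambda y}\le\frac1{1+\lambda y}\le1-\frac{\lambda}{1+\lambda}y$. Taking conditional expectations one increment at a time, and using $1-u\le \mathrm e^{-u}$, we get
$$\mathbb E\,\mathrm e^{-\lambda Q_s}\le\exp\Big(-\frac{\lambda}{1+\lambda}b^2\Big).$$
With $\lambda=b/a-1>0$, Markov's inequality gives
$$\mathbb P[Q_s<a^2]\le\exp\Big(\lambda a^2-\frac\lambda{1+\lambda}b^2\Big)=\mathrm e^{-(b-a)^2}\le\mathrm e^{-L}. \qquad ∎$$

**Proof of Theorem 3.5.** Both exits ensure $\widehat\varepsilon_j\le\varepsilon_j$, so only the first inequality needs proof.

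Draw an infinite sequence of independent uniform edges in advance. Let $n_i=s_0+\dots+s_i$, and let $N$ be the first index with $n_N\ge s_{\max}$. These numbers are deterministic. Let $f_{j,i}$ and $\widehat\varepsilon_{j,i}$ be the values that step 2 of iteration $i$ computes from the first $n_i$ edges, whether or not the algorithm reaches that iteration. Note that
$$L_i\ge\log8>2,\qquad \mathrm e^{-L_0}=\frac\eta{8k},\qquad\sum_{i\ge0}\mathrm e^{-L_i}=\frac\eta{4k}.$$

Let $\tau_j^2$ be the variance of $f_j(e)$, and define the deterministic radius
$$\beta_j(s,L)=\tau_j\sqrt{\frac{2L}s}+\frac{R_jL}{3s}.$$
It is nonincreasing in $s$ and nondecreasing in $L$. Applying (2) and Lemma 3.4 to $f_j(e)/R_j$ gives, for every $L>0$,
$$\mathbb P\big[|f_{j,i}-\Psi_j|>\beta_j(n_i,L)\big]\le2\mathrm e^{-L},\qquad \mathbb P\big[\widehat\varepsilon_{j,i}<\beta_j(n_i,L_i)\big]\le\mathrm e^{-L_i}. \tag{3}$$
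For the second bound, note that $\tau_j\le\sqrt{\widehat v_j}+R_j\sqrt{2L_i/n_i}$ in iteration $i$ implies
$$\beta_j(n_i,L_i)\le\sqrt{\frac{2\widehat v_jL_i}{n_i}}+\frac{7R_jL_i}{3n_i}\le\widehat\varepsilon_{j,i}.$$
If $R_j=0$, both events in (3) are empty.

Let $U_j$ be the event that $\widehat\varepsilon_{j,i}<\beta_j(n_i,L_i)$ for some $i$. By (3), $\mathbb P[U_j]\le\eta/(4k)$. We distinguish two cases. Which one holds does not depend on the edges drawn in the loop.

*Case 1: $\beta_j(n_N,L_0)\le\varepsilon_j$ for every $j$.* By (3), the following events have probability at most $\eta/4$, $\eta/2$ and $\eta/4$, respectively:

- $U_j$ occurs for some $j$;
- $|f_{j,i}-\Psi_j|>\beta_j(n_i,L_i)$ for some $i$ and $j$;
- $|f_{j,N}-\Psi_j|>\beta_j(n_N,L_0)$ for some $j$.

If none of them occurs, then $|f_{j,i}-\Psi_j|\le\widehat\varepsilon_{j,i}$ for all $i$ and $j$, and $|f_{j,N}-\Psi_j|\le\varepsilon_j$ for all $j$. The output is then correct at either exit.

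*Case 2: $\beta_h(n_N,L_0)>\varepsilon_h$ for some $h$.* Fix such an $h$. Outside $U_h$, every $i\le N$ satisfies
$$\widehat\varepsilon_{h,i}\ge\beta_h(n_i,L_i)\ge\beta_h(n_N,L_0)>\varepsilon_h .$$
The adaptive exit is then never taken, and the output is $(f_{j,N},\varepsilon_j)_{j\in[k]}$. So the algorithm can fail only if $U_h$ occurs or $|f_{j,N}-\Psi_j|>\varepsilon_j\ge\varepsilon$ for some $j$. By Proposition 3.3 with $s=n_N$, this has probability at most
$$\frac\eta{4k}+\Big(1-\frac3{4k}\Big)\eta<\eta . \qquad ∎$$
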